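# A short proof of the concave approximation theorem for zero-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of the zero-norm over the nonnegative points of a compact set. Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone proved that, under four assumptions on a family of separable penalties, every accumulation point of global minimizers of the penalties is a sparsest feasible point. We give a short direct proof of their theorem under the same assumptions. Once the penalties are normalized to take the value 0 at 0 and the value 1 at 1, the theorem follows by counting the terms on the two sides of one inequality. No approximation estimate is needed, and the same count covers penalties of exponential and of logarithmic type.

**Keywords:** zero-norm programming; concave programming; sparse optimization; convergence of minimizers

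## 1. Introduction

Sparse optimization looks for feasible vectors with as few nonzero components as possible. In portfolio selection, for example, these are the portfolios that meet given requirements on risk and return with the fewest assets.

Let $\|x\|_0$ be the number of nonzero components of $x\in R^n$. Given a compact set $S\subset R^n$, put $X=\{x\in S: x\ge 0\}$ and suppose that $X$ is nonempty. The problem of interest is

$$
\min_{x\in X}\ \|x\|_0 . \tag{1}
$$

Since the objective is discontinuous, one often solves instead

$$
\min_{x\in X}\ \sum_{i=1}^n f^u(x_i), \tag{2}
$$

where the penalty $f^u$ depends on a parameter $u$ and is usually smooth and concave.

The penalty $1-\mathrm e^{-ut}$ was proposed in [6], and $\log(u+t)$ was used in [10]. For polyhedral feasible sets, their relation to (1) was established in [6] and [7], respectively. In [4, Theorem 2.1], Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone treated arbitrary compact sets and a class of penalties containing both examples. They showed that solutions of (2) accumulate only at solutions of (1) as $u$ tends to its limiting value. Related equivalence results for multiobjective problems are stated in [3].

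The proof in [4] is by contradiction. It first transfers the optimality inequality from the minimizers to their limit, with an error $n\epsilon$, through separate estimates for the zero and the positive components. It then derives one contradiction for penalties that tend to the step function, and another for penalties that diverge at the origin.

Short arguments are known under monotonicity assumptions. In [5, Theorem 1(i)], Le Thi, Pham Dinh, Le and Vo take lower limits component by component, for penalties that increase on $[0,\infty)$ and tend to the step function. This is the argument closest to ours. In [2, Proposition 2], penalties that tend to the step function monotonically in the parameter are handled through the theory of epi-convergence [8, Chapter 7]. The theorem of [4] assumes neither kind of monotonicity, and does not require convergence to the step function.

Our proof rests on a normalization that is known for particular penalties. The function $\log(1+t/u)/\log(1+1/u)$ appears in [9], and a similar rescaling in [1, Appendix B]. Pointwise limits of the ratios $\Phi(\alpha t)/\Phi(\alpha)$ are studied in [11] for Bernstein functions $\Phi$, including the exponential and logarithmic examples. Passing to the limit in an optimality inequality is also standard. What we add is the observation that, under exactly the assumptions of [4], this normalization reduces the whole theorem to a count of terms that tend to 1.

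In brief, this work provides:

- a self-contained proof of the full theorem of [4], in which one scalar limit and one chain of inequalities replace the transfer estimate and both contradiction arguments;
- two short complements, on the error that can be tolerated in solving (2) and on the necessity of the scalar limit at fixed arguments.

Section 2 gives the assumptions, the theorem and its complete proof. The complements, which that proof does not use, are in Section 3. Section 4 closes with a comparison of the proofs.

## 2. Normalized formulations of zero-norm minimization problems

In this section, we recall the setting of [4] and prove the theorem.

Let $f^u:[0,\infty)\to R$ be given for each $u\in U\subseteq R$, and let $\bar u$ be the limiting value of the parameter. As the examples require, we allow $\bar u$ to be infinite or to lie outside $U$. We assume that every sequence $\{u_k\}\subset U$ tending to $\bar u$ has the following properties:

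(i) the limit $\ell(t)=\lim_{k\to\infty}f^{u_k}(t)$ exists in the extended real line for every $t\ge0$;

(ii) if $t>0$, then $f^{u_k}(0)<f^{u_k}(t)$ for all $k$, and $\ell(0)<\ell(t)<+\infty$;

(iii) if $t_k\ge 0$ and $t_k\to t>0$, then $f^{u_k}(t_k)\to\ell(t)$;

(iv) either

$$
\ell(0)=0\quad\text{and}\quad \ell(t)=1\ \text{ for all } t>0, \tag{3}
$$

or

$$
\ell(0)=-\infty. \tag{4}
$$

These are assumptions (i)–(iv) of [4]. The alternative in (iv) is stated there for each $t$ separately, which is equivalent because (4) does not involve $t$. Smoothness of $f^u$, also assumed in [4], will not be needed. Note that (ii) makes $\ell(t)$ finite for every $t>0$.

With $U=(0,\infty)$, the assumptions hold for:

- $f^u(t)=1-\mathrm e^{-ut}$ and $\bar u=+\infty$, with alternative (3);
- $f^u(t)=\log(u+t)$ and $\bar u=0$, with alternative (4);
- $f^u(t)=1+(ut-1)\mathrm e^{-ut}$ and $\bar u=+\infty$, with alternative (3). This penalty is monotone neither in $t$ nor in $u$.

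**THEOREM 2.1** ([4, Theorem 2.1]) *Suppose that $S$ is compact and that* (i)–(iv) *hold. Let $u_k\to\bar u$ and, for each $k$, let $x^k$ be a global solution of* (2) *with $u=u_k$. Then $\{x^k\}$ has an accumulation point, and each of its accumulation points is a global solution of* (1).

*Proof* Since $X$ is compact, accumulation points exist and belong to $X$. Let $\bar x$ be one of them, and pass to a subsequence along which $x^k\to\bar x$. Define

$$
c_k=f^{u_k}(1)-f^{u_k}(0),\qquad g_k(t)=\frac{f^{u_k}(t)-f^{u_k}(0)}{c_k}. \tag{5}
$$

By (ii), we have $c_k>0$ and $g_k(t)\ge g_k(0)=0$ for all $t\ge0$. Whenever $t_k\to t>0$,

$$
g_k(t_k)=1+\frac{f^{u_k}(t_k)-f^{u_k}(1)}{c_k}\ \longrightarrow\ 1. \tag{6}
$$

Indeed, by (iii), the numerator and the denominator tend to $0$ and $1$ under (3), and to a finite number and $+\infty$ under (4).

Adding a constant to the objective of (2) and dividing by $c_k>0$ leaves its minimizers unchanged. Hence, for every $x\in X$,

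$$
\sum_{i:\,\bar x_i>0} g_k(x_i^k)\ \le\ \sum_{i=1}^n g_k(x_i^k)\ \le\ \sum_{i=1}^n g_k(x_i)\ =\sum_{i:\,x_i>0} g_k(x_i). \tag{7}
$$

The first sum has $\|\bar x\|_0$ terms, the last has $\|x\|_0$ terms, and each of these terms tends to $1$ by (6). Therefore $\|\bar x\|_0\le\|x\|_0$. ■

## 3. Inexact solutions and necessity of the normalized limit

In this section, we record two further properties of the normalization (5).

The proof above shows that $c_k$ is the asymptotic cost of one nonzero component. The first proposition says that any fixed fraction of this cost may be lost in solving (2).

**PROPOSITION 3.1** *Suppose that $S$ is compact and that* (i)–(iv) *hold. Let $u_k\to\bar u$ and $0\le\theta<1$, and let the points $x^k\in X$ satisfy*

$$
\sum_{i=1}^n f^{u_k}(x_i^k)\le\sum_{i=1}^n f^{u_k}(x_i)+\theta c_k\qquad\text{for all }x\in X. \tag{8}
$$

*Then every accumulation point of $\{x^k\}$ solves* (1).

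*Proof* Repeat the proof of Theorem 2.1, adding $\theta$ to the last two members of (7). The limit gives $\|\bar x\|_0\le\|x\|_0+\theta$. Both zero-norms are integers, so $\|\bar x\|_0\le\|x\|_0$. ■

The value $\theta=1$ cannot be allowed. For $n=1$ and $S=[0,1]$, the points $x^k=1$ satisfy (8) with $\theta=1$, while the only solution of (1) is $0$. For the logarithmic penalty, the permitted error is $\theta\log(1+1/u_k)$, which tends to infinity if $\theta>0$.

The second proposition shows that, for penalties with a strict global minimum at $0$, the conclusion of Theorem 2.1 forces (6) at every fixed $t>0$.

**PROPOSITION 3.2** *Fix a sequence $\{u_k\}$. In place of* (i)–(iv), *assume only that $f^{u_k}(t)>f^{u_k}(0)$ for all $k$ and all $t>0$. Suppose that, for every $n$ and every two-point set $S\subset[0,\infty)^n$, every sequence $\{x^k\}$ of solutions of* (2) *with $u=u_k$ accumulates only at solutions of* (1). *Then $g_k(t)\to1$ for every $t>0$.*

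*Proof* Given $a,b>0$ and an integer $m\ge1$, take

$$
S=\{(a,\dots,a,0),\ (b,\dots,b,b)\}\subset R^{m+1}.
$$

The second point does not solve (1), so it solves (2) for only finitely many $k$. Thus $m\,g_k(a)<(m+1)\,g_k(b)$ for all large $k$. Choose $(a,b)=(1,t)$ and then $(a,b)=(t,1)$. Since $g_k(1)=1$, we obtain

$$
\frac{m}{m+1}<g_k(t)<\frac{m+1}{m}
$$

for all large $k$. As $m$ is arbitrary, $g_k(t)\to1$. ■

## 4. Concluding remarks

We have proved the theorem of [4] under its original assumptions, using only compactness and the rules for limits of quotients and finite sums.

Two steps account for the simplification. First, the components that vanish at $\bar x$ are discarded in (7) before any limit is taken. The penalty is never compared at $x^k$ and at $\bar x$, so the $\epsilon$-estimate of [4] is unnecessary. Every remaining term converges, so neither the lower limits of [5] nor the epi-convergence theorems used in [2] are needed.

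Second, the alternative in (iv) enters only in evaluating the quotient in (6). After normalization, a penalty that diverges at the origin tends to the step function as well, and the two cases argued separately in [4] are settled by the same count.

## References

[1] R. Ahmad and P. Schniter, *Iteratively reweighted $\ell_1$ approaches to sparse composite regularization*, arXiv:1504.05110, 2015.

[2] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, *A majorize-minimize subspace approach for $\ell_2$–$\ell_0$ image regularization*, SIAM J. Imaging Sci. 6 (2013), pp. 563–591; arXiv:1112.6272.

[3] G. Cocchi, T. Levato, G. Liuzzi, and M. Sciandrone, *A concave optimization-based approach for sparse multiobjective programming*, Optim. Lett. 14 (2020), pp. 535–556.

[4] D. Di Lorenzo, G. Liuzzi, F. Rinaldi, F. Schoen, and M. Sciandrone, *A concave optimization-based approach for sparse portfolio selection*, Optim. Methods Softw. (2011), DOI: 10.1080/10556788.2011.577773.

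[5] H.A. Le Thi, T. Pham Dinh, H.M. Le, and X.T. Vo, *DC approximation approaches for sparse optimization*, European J. Oper. Res. 244 (2015), pp. 26–46; arXiv:1407.0286.

[6] O.L. Mangasarian, *Machine learning via polyhedral concave minimization*, in *Applied Mathematics and Parallel Computing – Festschrift for Klaus Ritter*, H. Fischer, B. Riedmueller, and S. Schaeffler, eds., Physica-Verlag, 1996, pp. 175–188.

[7] F. Rinaldi, F. Schoen, and M. Sciandrone, *Concave programming for minimizing the zero-norm over polyhedral sets*, Comput. Optim. Appl. 46 (2010), pp. 467–486.

[8] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[9] B.K. Sriperumbudur, D.A. Torres, and G.R.G. Lanckriet, *A D.C. programming approach to the sparse generalized eigenvalue problem*, arXiv:0901.1504, 2009.

[10] J. Weston, A. Elisseeff, B. Schölkopf, and M. Tipping, *Use of the zero-norm with linear models and kernel methods*, J. Mach. Learn. Res. 3 (2003), pp. 1439–1461.

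[11] Z. Zhang, *The Bernstein function: A unifying framework of nonconvex penalization in sparse estimation*, arXiv:1312.4719, 2013.
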